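\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\Sig}{\operatorname{Sig}}

\title{On the dependence of bilinear attainable sets\\ on the integrability of the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which families of subsets of $\R^d$, indexed by $1\le p\le\infty$, are the preimages under a continuous map of the attainable sets with $L^p$ controls of a bilinear system with bounded control operator. For each $d$, one pair of nilpotent matrices produces all of them. We also prove that, for the free nilpotent system with drift and one unconstrained input, of large enough step, the attainable sets with $L^p$ controls are pairwise distinct, and the attainable set with $L^1$ controls is not a Borel set.
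\end{abstract}

\section{INTRODUCTION}

\subsection{Attainable sets with $L^p$ controls}

We study the system
\begin{equation}\label{EQ_main}
\dot\psi=A\psi+u(t)B\psi,\qquad \psi(0)=\psi_0,
\end{equation}
whose state lies in a Banach space $X$ and whose control $u$ may take any real value.

\begin{assumption}\label{ASS}
$A$ is the generator of a $C^0$-semigroup on $X$, and $B$ is a bounded linear operator on $X$.
\end{assumption}

Under this assumption, each locally integrable $u$ gives a unique mild solution $t\mapsto\Upsilon^u_t\psi_0$, see \cite{BMS}.

\begin{definition}
For $1\le p\le\infty$, the \emph{attainable sets with $L^p$ controls} are
$$
\mathcal A^p_T(\psi_0)=\{\Upsilon^u_T\psi_0\mid u\in L^p(0,T)\},\qquad
\mathcal A^p(\psi_0)=\bigcup_{T\ge0}\mathcal A^p_T(\psi_0).
$$
\end{definition}

\begin{definition}
A set is \emph{$\sigma$-compact} if it is a countable union of compact sets. A subset of $\R^d$ is a \emph{Suslin set} (or analytic set) if it is empty or a continuous image of a complete separable metric space.
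\end{definition}

Boussa\"id, Caponigro and Chambrion \cite{BCC} showed that $\mathcal A^1(\psi_0)$ is \emph{contained in} a $\sigma$-compact set. For $p>1$, the older argument of Ball, Marsden and Slemrod \cite{BMS} shows that $\mathcal A^p(\psi_0)$ \emph{is} $\sigma$-compact. Is this difference real? More generally, how can $\mathcal A^p(\psi_0)$ vary with $p$? Our first result is a complete answer for finite dimensional families of targets.

\begin{thm}\label{THM_scale}
Let $d\ge1$. There exist an integer $N_d$, strictly lower triangular rational matrices $A_*,B_*$ of size $N_d$, a vector $\psi_*\in\R^{N_d}$ and an injective polynomial map $\Lambda:\R\times\R^d\to\R^{N_d}\setminus\{\psi_*\}$ such that, for every family $(S_p)_{1\le p\le\infty}$ of subsets of $\R^d$, the following are equivalent.
\begin{enumerate}
\item[$1)$] There are a system \eqref{EQ_main} satisfying Assumption~\ref{ASS} and a continuous map $\iota:\R^d\to X$ such that $S_p=\iota^{-1}(\mathcal A^p(\psi_0))$ for every $p$.
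\item[$2)$] $S_q\subset S_p$ whenever $p\le q$, the set $S_1$ is Suslin, and $\{(p,x)\in(1,\infty]\times\R^d\mid x\in S_p\}$ is $\sigma$-compact.
\item[$3)$] There is $a\in[0,1]$ such that the attainable sets of $(A_*,B_*)$ satisfy
$$
S_p=\{x\in\R^d\mid\Lambda(a,x)\in\mathcal A^p_T(\psi_*)\}\quad\text{for every }p\in[1,\infty]\text{ and every }T>0.
$$
\end{enumerate}
\end{thm}

For instance, $S_1$ may be non-Borel while all the other $S_p$ are empty. The pair $(A_*,B_*)$ is designed for the purpose. Our second result concerns a system in which there is nothing to design.

Let $\mathbb T_N$ be the real algebra of polynomials in two noncommuting letters $\e_0,\e_1$, in which words of length greater than $N$ are set to zero. The \emph{free nilpotent system of step $N$} is the finite dimensional bilinear system
\begin{equation}\label{EQ_free}
\dot\psi=\psi\,\e_0+u(t)\,\psi\,\e_1,\qquad\psi(0)=1 .
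\end{equation}
With $u_0=1$ and $u_1=u$, the coordinates of $\psi(T)$ are the iterated integrals
$$
\int_{0<s_1<\dots<s_j<T}u_{i_1}(s_1)\cdots u_{i_j}(s_j)\,\mathrm ds,\qquad j\le N .
$$
Thus $\psi(T)$ is the truncated signature of the graph of a primitive of $u$. We write $\mathcal F^p_{N,T}$ and $\mathcal F^p_N$ for the attainable sets of \eqref{EQ_free}.

\begin{thm}\label{THM_free}
Let $N\ge N_1$, where $N_1$ is given by Theorem~\ref{THM_scale}, and let $T>0$.
\begin{enumerate}
\item[$1)$] For every $p\in[1,\infty)$, some point of $\mathcal F^p_{N,T}$ belongs to no $\mathcal F^q_N$ with $q>p$.
\item[$2)$] Neither $\mathcal F^1_{N,T}$ nor $\mathcal F^1_N$ is a Borel subset of $\mathbb T_N$.
\end{enumerate}
\end{thm}

The integers $N_d$ given by the proof are very large, and we have not tried to reduce them.

\subsection{Relation with the Ball--Marsden--Slemrod obstruction}

The two earlier results mentioned above read as follows.

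\begin{thm}[see Theorem 3.6 in \cite{BMS}]\label{THM_BMS}
Under Assumption~\ref{ASS}, if $u_i$ tends to $u$ weakly in $L^1(0,T)$, then $\Upsilon^{u_i}_t\psi_0$ tends to $\Upsilon^u_t\psi_0$ uniformly on $[0,T]$. Consequently $\bigcup_{p>1}\mathcal A^p(\psi_0)$ is $\sigma$-compact.
\end{thm}

\begin{thm}[\cite{BCC}, see also \cite{BCC2}]\label{THM_BCC}
Under Assumption~\ref{ASS}, $\mathcal A^1(\psi_0)$ is a subset of a $\sigma$-compact set.
\end{thm}

One could hope to derive Theorem~\ref{THM_BCC} from Theorem~\ref{THM_BMS} by replacing each integrable control with a better one having the same end-point. Theorem~\ref{THM_free} rules this out, even in finite dimension. Indeed, by Theorem~\ref{THM_BMS}, a countable union of weakly compact subsets of $L^1(0,T)$ has a $\sigma$-compact set of end-points, and so never reaches the whole of $\mathcal F^1_{N,T}$. Since the control is unconstrained and enters affinely, oscillations do no harm. The failure is caused by concentration alone.

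The closest earlier work we know on the irregularity of attainable sets is that of \L ojasiewicz and Sussmann \cite{LS}, who gave examples that are not subanalytic. Theorem~\ref{THM_scale} shows that every $\sigma$-compact subset of $\R^d$ occurs with essentially bounded controls, that every Suslin set occurs with integrable ones, and that nothing else occurs. Beauchard and Marbach \cite{BM1,BM2} have shown that small-time local controllability depends on the norm in which the control is required to be small. Here no smallness is required.

Several ingredients are borrowed. Algebraic differential equations whose solutions are glued from bumps go back to Rubel \cite{Rubel}, and Duffin \cite{Duffin} used powers of polynomials for this purpose. The compression of an infinite computation into finite time is used in \cite{AM}, and the storage of an infinite table in a point of a Cantor set in \cite{SS}. The passage from polynomial to bilinear systems is Carleman's linearization, see \cite{Krener}.

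\subsection{Content}

Section~\ref{SEC_basic} collects classical facts. Section~\ref{SEC_chains} describes Suslin sets by infinite chains of one polynomial relation. Section~\ref{SEC_system} builds a system which can reach its target only by following such a chain, with one polynomial arc for each step. An arc can handle arbitrarily large numbers if it is short enough. Shortening it keeps the $L^1$ norm of the control bounded, but makes every other $L^p$ norm blow up. Theorem~\ref{THM_scale} is proved in Section~\ref{SEC_proof1}. Since a linear image of a Borel set need not be Borel, Theorem~\ref{THM_free} requires a further argument, given in Section~\ref{SEC_proof2}.

\section{BASIC FACTS}\label{SEC_basic}

\subsection{Notations}

The set $\N$ contains $0$, and $|\cdot|$ is the maximum norm. For a subfield $\mathbf K$ of $\R$, a set is \emph{$\mathbf K$-semialgebraic} if it is a finite Boolean combination of sets $\{f\ge0\}$, where $f$ is a polynomial with coefficients in $\mathbf K$. A map is $\mathbf K$-semialgebraic if its graph is. The real numbers which are algebraic over $\mathbf K$ form a real closed field, the \emph{real closure} of $\mathbf K$.

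\subsection{Suslin sets and semialgebraic sets}

\begin{proposition}[Theorems 7.9, 14.2 and 18.10 in \cite{Kechris}]\label{PRO_suslin}
Every nonempty Suslin set is a continuous image of $\N^\N$. Some Suslin subset of $\R$ is not Borel. If a Borel subset of $\R\times\R^k$ has a countable section over each point of $\R$, then its projection on $\R$ is Borel.
\end{proposition}

\begin{proposition}[Chapters 2 and 5 in \cite{BCR}]\label{PRO_semialg}
Let $\mathbf K\subset\R$ be real closed and let $Y$ be a nonempty $\mathbf K$-semialgebraic set.
\begin{enumerate}
\item[$(i)$] $Y$ contains a point with coordinates in $\mathbf K$. Its closure $\overline Y$ and its images under $\mathbf K$-semialgebraic maps are $\mathbf K$-semialgebraic.
\item[$(ii)$] $\dim Y$ is the largest $k$ such that the projection of $Y$ on some $k$ coordinates has nonempty interior. If $Y$ has empty interior, a nonzero polynomial over $\mathbf K$ vanishes on $Y$.
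\item[$(iii)$] $\dim(\overline Y\setminus Y)<\dim Y$, where $\dim\emptyset=-1$.
\end{enumerate}
\end{proposition}

\subsection{Triangular systems and signatures}

\begin{proposition}\label{PRO_carleman}
Consider the system $\dot\chi_1=u$, $\dot\chi_i=f_i(\chi_1,\dots,\chi_{i-1})$ for $2\le i\le k$, where the $f_i$ are nonzero polynomials over $\Q$. There are an injective polynomial map $V$ and strictly lower triangular rational matrices $A,B$ such that $\psi=V(\chi)$ satisfies $\dot\psi=A\psi+uB\psi$ along every solution.
\end{proposition}

\begin{proof}
Give $\chi_1$ the weight $1$, and give $\chi_i$ a weight exceeding by $1$ the weighted degree of $f_i$. The derivations $\sum_{i\ge2} f_i\partial_i$ and $\partial_1$ strictly decrease the weighted degree. Let $V(\chi)$ list, by nondecreasing weighted degree, all monomials whose weighted degree is at most the largest weight.
\end{proof}

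The \emph{signature} $\Sig(\Gamma)\in\mathbb T_N$ of an absolutely continuous plane curve $\Gamma=(\Gamma^0,\Gamma^1)$ is the final value of the solution of $\dot\psi=\psi(\dot\Gamma^0\e_0+\dot\Gamma^1\e_1)$ issued from $1$. The signature of a concatenation is the product of the signatures \cite{Chen}. If $\Gamma$ has length at most $l$, $\Gamma^0$ has total variation $\delta$, and $\Gamma^1$ has increment $v$, then
\begin{equation}\label{EQ_vertical}
|\Sig(\Gamma)-\exp(v\e_1)|\le C(N,l)\,\delta .
\end{equation}
Indeed, the coefficient of $\e_1^j$ is $v^j/j!$, and that of any other word of length $j$ is bounded by $\delta l^{j-1}$.

\section{CHAINS OF A POLYNOMIAL RELATION}\label{SEC_chains}

\subsection{From sets to graphs}

For $\nu=(j,R,\alpha^+,\alpha^-)\in\R\times\R\times\R^{d+1}\times\R^{d+1}$, let
$$
Q(\nu)=\{\mathbf x\in\R^{d+1}\mid |R\mathbf x-\alpha^++\alpha^-|\le1\}.
$$
If $R>0$, this is a cube of diameter $2/R$.

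\begin{definition}
A \emph{graph} is a subset $\mathcal G$ of $\N^{2d+4}\times\N^{2d+4}$. A \emph{path for} $\mathbf x\in\R^{d+1}$ is a sequence $(\nu_i)_{i\in\N}$ with $\nu_0=0$ such that $(\nu_i,\nu_{i+1})\in\mathcal G$ and $\mathbf x\in Q(\nu_{i+1})$ for every $i$.
\end{definition}

\begin{lemma}\label{LEM_graph}
Let $\Sigma\subset\R^{d+1}$ be Suslin and let $(C_l)_{l\in\N}$ be compact subsets of $\R^{d+1}$. There is a graph such that the points having a path are exactly those of $\Sigma\cup\bigcup_lC_l$, and each point of $\bigcup_lC_l$ has a path with $|\nu_i|=O(i)$.
\end{lemma}

\begin{proof}
Write $\Sigma=f(\N^\N)$ with $f$ continuous. (If $\Sigma$ is empty, omit the words below.) Let the integers $j\ge1$ enumerate the \emph{labels}, which are the indices $l$ and the finite words $\omega$ on $\N$. To the label $l$ attach the set $C_l$. To the label $\omega$ attach the image under $f$ of the set of sequences beginning with $\omega$.

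Call $\nu=(j,R,\alpha^+,\alpha^-)\in\N^{2d+4}$ \emph{good} if $j,R\ge1$ and $Q(\nu)$ meets the set attached to its label. Put an edge from $0$ to every good vertex. Put an edge from a good $\nu$ to a good $\nu'$ if $R'=R+1$ and either both labels are the same index $l$, or both are words and the second strictly extends the first.

Along a path for $\mathbf x$, the diameters of the cubes tend to $0$. If the label is constantly $l$, then $\mathbf x\in C_l$ because $C_l$ is closed. Otherwise the words increase to some $\omega_\infty\in\N^\N$, and $\mathbf x=f(\omega_\infty)$ by continuity.

Conversely, let $\mathbf x\in C_l$ or $\mathbf x=f(\omega_\infty)$. For $i\ge1$ take $R=i$, and take for $\alpha^\pm$ the positive and negative parts of an integer vector nearest to $i\mathbf x$. Take as label $l$ in the first case, and the first $i$ letters of $\omega_\infty$ in the second. This is a path, and it grows linearly in the first case.
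\end{proof}

\subsection{From graphs to chains}

By iterating Cantor's pairing function, fix a polynomial $\pi$ over $\Q$ which maps $\N^{2d+4}\times\N^{2d+4}$ injectively into $\N$. A graph is coded by the point
$$
a_{\mathcal G}=\sum_{(\nu,\nu')\in\mathcal G}2\cdot3^{-\pi(\nu,\nu')-1}
$$
of the middle-thirds Cantor set.

\begin{definition}
Let $F$ be a polynomial on $\R^m\times\R^m$, with $m\ge2$. A \emph{chain} is a sequence $(\xi_k)_{k\in\N}$ in $\R^m$ with $F(\xi_k,\xi_{k+1})=0$ for every $k$. The first two coordinates of $\xi_k$ are denoted by $\ell_k$ and $\sigma_k$. The chain has \emph{rate} $\rho\in\R$ if
\begin{equation}\label{EQ_rate}
\ell_k=2^{-k}\quad\text{and}\quad\sigma_k=\frac{\rho^k}{(k+1)^2}\quad\text{for every }k.
\end{equation}
\end{definition}

\begin{lemma}\label{LEM_machine}
There are $m$, a polynomial $F$ over $\Q$ and an injective affine map $\Xi:\R\times\R^d\to\R^m$ such that the following holds for every graph $\mathcal G$ and every $x\in\R^d$, with $a=a_{\mathcal G}$.
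\begin{enumerate}
\item[$(i)$] Every chain issued from $\Xi(a,x)$ has a rate $\rho$, and $(\rho,x)$ has a path.
\item[$(ii)$] If $|\rho|\le1$ and $(\rho,x)$ has a path $(\nu_i)$, there is a chain of rate $\rho$ issued from $\Xi(a,x)$ whose coordinates are algebraic over $\Q(a,\rho,x)$. If $|\nu_i|=O(i)$, then $|\xi_k|$ is bounded by a polynomial in $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider states $(\ell,\sigma,k,\rho,a,x,\nu,\mu,b)$, where $x\in\R^d$, $\nu\in\R^{2d+4}$, $\mu\in\R^{2d+5}$, and the other entries are real. The initial state has $\ell=\sigma=b=1$, $k=\rho=0$, $\nu=0$ and $\mu=0$. A transition to a primed state is allowed if
\begin{gather*}
\ell'=\ell/2,\qquad k'=k+1,\qquad k(\rho'-\rho)=0,\qquad (k+2)^2\sigma'=(k+1)^2\rho'\sigma,\\
a'=a,\qquad x'=x,\qquad \mu'\ge0\ \text{(coordinatewise)},\qquad 0\le b'\le1,
\end{gather*}
and one of the following holds.
\begin{itemize}
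\item[(T1)] $\mu=0$, $b\ge2/3$, $(\rho',x)\in Q(\nu')$, $\mu'=(\pi(\nu,\nu'),\nu')$ and $b'=a$.
\item[(T2)] $\nu'=\nu$, $b'\in\{3b,3b-2\}$, and $\mu'$ is $\mu$ with its first coordinate decreased by $1$.
\item[(T3)] $\nu'=\nu$, $b'=b$, and $\mu'$ is $\mu$ with one of its other coordinates decreased by $1$.
\end{itemize}

In an infinite sequence of transitions, $k$ counts the steps, $\rho$ is chosen at the first step and then stays constant, and \eqref{EQ_rate} holds. Since $\mu\ge0$, the first transition is of type (T1), and so are infinitely many others. Between two consecutive ones, $\mu$ goes from $(\pi(\nu,\nu'),\nu')$ to $0$ by unit steps. Hence $\nu'\in\N^{2d+4}$, and (T2) is used exactly $\pi(\nu,\nu')$ times. For $b$ in the Cantor set, exactly one of $3b$ and $3b-2$ lies in $[0,1]$, namely the shift of the expansion of $b$ with digits $0$ and $2$. So the next test $b\ge2/3$ succeeds if and only if $(\nu,\nu')\in\mathcal G$. The vertices chosen by (T1) therefore form a path for $(\rho,x)$.

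Conversely, a path yields an infinite sequence of transitions, by emptying the counters $\mu$ after each transition (T1). The states have coordinates in $\Q(a,\rho,x)$. After $k$ steps, only $\nu_0,\dots,\nu_k$ can have been used. So the states grow at most polynomially if $|\rho|\le1$ and $|\nu_i|=O(i)$.

The transition relation is a finite union of systems of polynomial equations and non-strict inequalities over $\Q$. For each inequality $f\ge0$, append to the state a coordinate $\zeta$, initially $0$, and replace the inequality by $f-\zeta'^2=0$. Add the squares of the equations within each system, and let $F$ be the product of these sums. Let $\Xi(a,x)$ be the extended initial state. Every chain projects onto a sequence of transitions. Every sequence of transitions lifts to a chain, in which each $\zeta'$ is $\sqrt f$ or $0$. This lift preserves algebraicity and polynomial growth.
\end{proof}

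From now on $m$, $F$ and $\Xi$ are fixed. They depend only on $d$.

\section{A CONTROL SYSTEM THAT FOLLOWS CHAINS}\label{SEC_system}

\subsection{A family of polynomial arcs}

Let $D=m+8$ and $n=2D+2$. We name the coordinates of $\theta=(\theta_1,\dots,\theta_D)\in\R^D$ as
$$
\theta=(s,\eta,\lambda,\beta,\gamma,c,g_1,g_0),\qquad c\in\R^{m+1},
$$
and we set
$$
g_\theta(z)=z^D+\sum_{j=3}^D\theta_jz^{D-j},\qquad
P_\theta(z)=(z^2-\eta)\bigl(1+g_\theta(z)^2\bigr),\qquad
J(\theta)=\bigl((P_\theta^n)^{(j)}(s)\bigr)_{0\le j\le n}.
$$
The polynomial $P_\theta$ is monic of even degree $n$ and does not depend on $s$. The affine part of $g_\theta$ is $g_1z+g_0$. Let $\mathcal R=\Q[w_0^{-1},w_0,\dots,w_n]$.

If $f$ is a nonvanishing $C^n$ function and $W=f^n$, then $f'/f=W'/(nW)$ and $f^{(j+1)}/f=(f^{(j)}/f)'+(f^{(j)}/f)(f'/f)$. By induction, there are $U_j\in\mathcal R$, independent of $f$, such that
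\begin{equation}\label{EQ_log}
f^{(j)}=f\cdot U_j(W,W',\dots,W^{(j)}),\qquad0\le j\le n .
\end{equation}

\begin{lemma}\label{LEM_recover}
There is $\Theta\in\mathcal R^D$ such that $\Theta(J(\theta))=\theta$ whenever $P_\theta(s)\neq0$.
\end{lemma}

\begin{proof}
Apply \eqref{EQ_log} to $f=P_\theta$ near $s$. Since $f^{(n)}=n!$, we have $1/f=U_n/n!$, hence $f^{(j)}=W(U_n/n!)^{n-1}U_j$. So the coefficients of $z\mapsto P_\theta(s+z)$ are elements of $\mathcal R$ evaluated at $J(\theta)$.

For $1\le j\le D$ we have $n-j>2$, so $z^{n-j}$ has the same coefficient in $P_\theta(s+z)$ as in $((s+z)^2-\eta)g_\theta(s+z)^2$. The latter is homogeneous of degree $n$ when $z$ has weight $1$ and $\theta_i$ has weight $i$. This coefficient is therefore a constant times $\theta_j$, plus a polynomial over $\Q$ in $\theta_1,\dots,\theta_{j-1}$. The constant is $n$ for $j=1$, $-1$ for $j=2$, and $2$ for $j\ge3$. It remains to solve successively for $\theta_1,\dots,\theta_D$.
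\end{proof}

\subsection{The system}

Fix $K\ge1$ such that $w_0^{K-1}\Theta(w)$ is polynomial, and let $M=2nK+2$. Let $H(w)$ be the $c$-component of $w_0^K\Theta(w)$. It is a polynomial map, and it vanishes when $w_0=0$. For $r=(r_0,\bar r)$ and $r'=(r_0',\bar r')$ in $\R\times\R^m$, define the polynomial
$$
\hat F(r,r')=(r_0r_0')^{\deg F}F(\bar r/r_0,\bar r'/r_0').
$$
Given $\theta$ and $r=(r_0,\dots,r_m)$, put
$$
h=\lambda^2,\qquad r^\pm=r+c\int_s^{\pm h}P_\theta(z)^{nK}\,\mathrm dz,
$$
and consider the following polynomial equations in $(w,r,\theta)$:
\begin{align}
w&=J(\theta), & \eta&=h^2,\label{EQ_shape}\\
\gamma\,r_0^+&=h^M, & \hat F(r^+,r^-)&=0,\label{EQ_link}\\
(h+\beta^2)\,r_0^+&=r_1^+, & n!\,P_\theta'(h)^n\,r_0^+&=r_2^+ .\label{EQ_cost}
\end{align}
Substitute $\theta=\Theta(w)$, add the squares of the differences between the two sides, and multiply by a large even power of $w_0$. We obtain a polynomial $E(w,r)\ge0$ over $\Q$. It vanishes if and only if $w_0=0$, or \eqref{EQ_shape}--\eqref{EQ_cost} hold with $\theta=\Theta(w)$. Our system is
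\begin{equation}\label{EQ_poly}
\dot w_n=u,\qquad\dot w_j=w_{j+1}\quad(0\le j<n),\qquad\dot r=H(w),\qquad\dot y=E(w,r),
\end{equation}
and it starts from the origin. For $\xi\in\R^m$, we write $\hat\xi=(1,\xi)$, and we denote by $Z(\xi)$ the target
$$
w=(0,\dots,0,1),\qquad r=\hat\xi,\qquad y=0 .
$$

\subsection{From controls to chains}

\begin{proposition}\label{PRO_sound}
If $u\in L^q(0,T)$, $1\le q\le\infty$, steers \eqref{EQ_poly} to $Z(\xi)$ in time $T$, then there is a chain issued from $\xi$ such that
$$
\ell_k>0\quad\text{and}\quad\sigma_k\le(2\ell_k)^{1-1/q}\|u\|_{L^q}\quad\text{for every }k.
$$
\end{proposition}

\begin{proof}
Since $y(T)=0$, the continuous nonnegative function $E(w(t),r(t))$ vanishes on $[0,T]$. Note that $w_0$ is of class $C^n$ and vanishes at $0$ and at $T$.

Let $(t^-,t^+)$ be a connected component of $\{w_0\ne0\}$. On it, $\theta(t)=\Theta(w(t))$ is continuous and satisfies \eqref{EQ_shape}--\eqref{EQ_cost}. The function $f(t)=P_{\theta(t)}(s(t))$ is continuous and $f^n=w_0\neq0$, so $f$ is of class $C^n$. Applying \eqref{EQ_log} to $f$, and to $P_{\theta(t)}$ for fixed $t$, gives
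$$
f^{(j)}(t)=f(t)U_j(w(t))=P_{\theta(t)}^{(j)}(s(t)),\qquad0\le j\le n .
$$
In particular $f^{(n)}=n!$. By Taylor's formula at any $t_*\in(t^-,t^+)$, we get $f(t)=P_{\theta(t_*)}(s(t_*)+t-t_*)$. Lemma~\ref{LEM_recover} now shows that $\dot s=1$ and that the other coordinates of $\theta(t)$ are constant.

By \eqref{EQ_shape}, the only real roots of $P_\theta$ are $\pm h$. As $w_0(t^\pm)=0$, we must have $h>0$ and $s(t^\pm)=\pm h$. Therefore
\begin{equation}\label{EQ_ends}
t^+-t^-=2h,\qquad r(t^\pm)=r^\pm,\qquad w(t^\pm)=\bigl(0,\dots,0,n!\,P_\theta'(\pm h)^n\bigr).
\end{equation}
The last entry is positive, because the roots are simple and $n$ is even.

Call $t$ a \emph{knot} if $w_0(t)=\dots=w_{n-1}(t)=0<w_n(t)$. A knot is positive, since $w(0)=0$. By Taylor's formula, it is the right end of a component of $\{w_0\neq0\}$. By \eqref{EQ_ends}, the left end of this component is again a knot. Since $T$ is a knot, we obtain an infinite sequence of adjacent components $(t_{k+1},t_k)$, with $t_0=T$.

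By the first equation of \eqref{EQ_link}, $r_0(t_k)\ne0$ for every $k$, so we may write $r(t_k)=r_0(t_k)\hat\xi_k$. By the second, $(\xi_k)$ is a chain, and $\xi_0=\xi$. By \eqref{EQ_cost}, $t_k-t_{k+1}\le2\ell_k$ and $w_n(t_k)=\sigma_k$. Finally, $w_n$ vanishes somewhere in $(t_{k+1},t_k)$, by Rolle's theorem applied to $w_{n-1}$. Hence $\sigma_k\le\int_{t_{k+1}}^{t_k}|u|$, and H\"older's inequality gives the result.
\end{proof}

\subsection{From chains to controls}

Let $\kappa_0=\int_{-1}^1(1-z^2)^{nK}\mathrm dz$. Fix a rational $\kappa\in(0,1/4]$ with
$$
2\kappa\le\kappa_0,\qquad2DnK\kappa^2<1,\qquad8\,n!\,(2\kappa)^n\le1 .
$$
In this subsection, $C$ denotes constants depending only on $d$.

\begin{lemma}\label{LEM_arc}
Let $0<h\le\kappa$, $\beta,\gamma\in[0,1]$, $\sigma^+\ge\sigma^-\ge n!(2h)^n$ and $\Delta\in\R^{m+1}$ be given. Set $\lambda=\sqrt h$ and $\eta=h^2$. There is $(c,g_1,g_0)$, algebraic over the field generated by the data, such that
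\begin{equation}\label{EQ_arc}
g_\theta(\pm h)\ge0,\qquad n!\,P_\theta'(\pm h)^n=\sigma^\pm,\qquad c\int_{-h}^hP_\theta^{nK}=\Delta .
\end{equation}
For data with $|\Delta|\le2\kappa h^{M-1}$, the solution of \eqref{EQ_arc} is unique, depends continuously on the data, and satisfies
\begin{equation}\label{EQ_bound}
\sup_{[-h,h]}|(P_\theta^n)^{(j)}|\le C\sigma^+h^{n-j},\qquad0\le j\le n+1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $P'_\theta(\pm h)=\pm2h(1+g_\theta(\pm h)^2)$, the first two conditions read
$$
g_\theta(\pm h)=b^\pm:=\Bigl(\frac{(\sigma^\pm/n!)^{1/n}}{2h}-1\Bigr)^{1/2}.
$$
They determine $(g_1,g_0)$ as an affine function of $c$. Then $I(c)=\int_{-h}^hP_\theta^{nK}$ is a polynomial in $c$, and $I(c)\ge\kappa_0h^{M-1}$ because $|P_\theta(z)|\ge h^2-z^2$. The third condition means that $c=\tau\Delta$ with $\tau I(\tau\Delta)=1$. This nontrivial polynomial equation in $\tau$ has a solution by the intermediate value theorem. All its real solutions lie in $(0,\tau_*]$, where $\tau_*=1/(\kappa_0h^{M-1})$.

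Assume now $|\Delta|\le2\kappa h^{M-1}$, so that $|\tau\Delta|\le1$ on $(0,\tau_*]$. The polynomial $\partial_\tau g_\theta$ vanishes at $\pm h$, and its coefficients of degree at least $2$ are bounded by $|\Delta|$. Thus $|\partial_\tau g_\theta|\le2Dh^2|\Delta|$ on $[-h,h]$. Since $2|g_\theta|\le1+g_\theta^2$, we get
$$
\tau\,|\partial_\tau\log I(\tau\Delta)|\le2DnKh^2<1 .
$$
So $\tau I(\tau\Delta)$ is strictly increasing on $(0,\tau_*]$, and the solution is unique. As a function of the data, it is locally bounded and has a closed graph, hence it is continuous.

The coefficients of $g_\theta$ of degree at least $2$ are bounded by $1$, and $0\le g_\theta(\pm h)\le b^+$. Hence, on $[-h,h]$, we have $|g_\theta|\le b^++2D$ and
$$
|P_\theta|\le Ch^2\bigl(1+(b^+)^2\bigr)\le Ch\,(\sigma^+)^{1/n}.
$$
This gives \eqref{EQ_bound} for $j=0$. The other cases follow from Markov's inequality for polynomials of degree $n^2$.
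\end{proof}

\begin{definition}
A sequence $(h_k)_{k\in\N}$ is \emph{admissible} for a chain $(\xi_k)$ if $0<h_{k+1}\le h_k/2$ and $h_k|\hat\xi_k|\le\kappa$ for every $k$.
\end{definition}

Every chain has admissible sequences, with $h_0$ arbitrarily small.

\begin{proposition}\label{PRO_complete}
Let $(\xi_k)$ be a chain of rate $\rho\in[1/2,1]$, let $(h_k)$ be admissible, and let $T\ge4h_0$. Put $t_k=T-2\sum_{i<k}h_i$ and $t_\infty=\lim t_k\ge0$. There is $u\in L^1(0,T)$ which steers \eqref{EQ_poly} to $Z(\xi_0)$ in time $T$, vanishes on $(0,t_\infty)$, is a polynomial on each $(t_{k+1},t_k)$, and satisfies
\begin{equation}\label{EQ_u}
|u|\le C\sigma_k/h_k\quad\text{on }(t_{k+1},t_k),\qquad k\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\varepsilon_0=1$ and $\varepsilon_k=h_k^M$ for $k\ge1$. Let $P_k$ be a polynomial given by Lemma~\ref{LEM_arc} for the data
\begin{equation}\label{EQ_data}
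\begin{gathered}
h=h_k,\qquad\beta=\sqrt{2^{-k}-h_k},\qquad\gamma=h_k^M/\varepsilon_k,\\
\sigma^+=\sigma_k,\qquad\sigma^-=\sigma_{k+1},\qquad\Delta=\varepsilon_k\hat\xi_k-\varepsilon_{k+1}\hat\xi_{k+1}.
\end{gathered}
\end{equation}
The lemma applies, because $h_k\le\kappa2^{-k}$ and $\sigma_k\ge\sigma_{k+1}\ge8^{-k-1}\ge n!(2h_k)^n$. For $k\ge1$, admissibility gives $|\Delta|\le2\kappa h_k^{M-1}$, so $P_k$ is unique and satisfies \eqref{EQ_bound}.

Define $w_0(t)=P_k(t-t_k+h_k)^n$ on $[t_{k+1},t_k]$, and $w_0=0$ on $[0,t_\infty]$. On each of these intervals, let $w_j=w_0^{(j)}$ and $u=w_0^{(n+1)}$. The one-sided values of $w$ at $t_k$ are all equal to $(0,\dots,0,\sigma_k)$. By \eqref{EQ_bound}, $w(t)$ tends to $0$ as $t$ decreases to $t_\infty$, and \eqref{EQ_u} holds. Since $\sum\sigma_k<\infty$, the control $u$ is integrable, and $w$ is the corresponding solution.

On $(t_{k+1},t_k)$, Lemma~\ref{LEM_recover} shows that $\Theta(w(t))$ consists of $s=t-t_k+h_k$ and the parameters of $P_k$. By \eqref{EQ_arc},
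$$
r(t_k)-r(t_{k+1})=\varepsilon_k\hat\xi_k-\varepsilon_{k+1}\hat\xi_{k+1}.
$$
As $r(t_\infty)=0$ and $\varepsilon_k\hat\xi_k\to0$, we obtain $r(t_k)=\varepsilon_k\hat\xi_k$. Thus $r^+=\varepsilon_k\hat\xi_k$ and $r^-=\varepsilon_{k+1}\hat\xi_{k+1}$ on $(t_{k+1},t_k)$, and \eqref{EQ_shape}--\eqref{EQ_cost} hold there by \eqref{EQ_arc} and \eqref{EQ_data}. At all other times $w_0=0$. So $y(T)=0$, and the final state is $Z(\xi_0)$ because $\sigma_0=\varepsilon_0=1$.
\end{proof}

\section{PROOF OF THEOREM \ref{THM_scale}}\label{SEC_proof1}

Apply Proposition~\ref{PRO_carleman} to \eqref{EQ_poly}, with the variables ordered as $w_n,\dots,w_0,r,y$. This gives $A_*$, $B_*$ and $V$. Set
$$
\psi_*=V(0),\qquad\Lambda=V\circ Z\circ\Xi .
$$
The map $\Lambda$ is polynomial and injective, and it omits $\psi_*$. In particular $3)$ implies $1)$, with $\iota=\Lambda(a,\cdot)$.

\medskip\noindent\emph{$1)$ implies $2)$.}
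The inclusions are clear. By Theorem~\ref{THM_BMS}, the equation $\iota(x)=\Upsilon^u_T\psi_0$ defines a closed set of triples $(x,T,u)$ in $\R^d\times[0,\infty)\times L^1(0,\infty)$. Its projection $S_1$ is therefore Suslin.

For an integer $l\ge1$, let $\|\cdot\|_p$ be the $L^p$ norm for the uniform probability measure on $(0,l)$. It is nondecreasing in $p$. Let $C_l$ be the set of $(p,x)$, with $1+1/l\le p\le\infty$ and $|x|\le l$, such that $\iota(x)=\Upsilon^u_T\psi_0$ for some $T\le l$ and some $u$ with $\|u\|_p\le l$. The set of pairs in $2)$ is $\bigcup_lC_l$, so it suffices to show that $C_l$ is compact.

Take $(p_i,x_i)\in C_l$, with times $T_i$ and controls $u_i$. The $u_i$ are bounded in $L^{1+1/l}$. After extraction, $(p_i,x_i,T_i)$ tends to some $(p,x,T)$, and $u_i$ tends weakly to some $u$. Theorem~\ref{THM_BMS} gives $\iota(x)=\Upsilon^u_T\psi_0$. If $1\le q<p$, then $\|u_i\|_q\le l$ for large $i$, hence $\|u\|_q\le l$. Letting $q$ increase to $p$, we get $\|u\|_p\le l$. So $(p,x)\in C_l$.

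\medskip\noindent\emph{$2)$ implies $3)$.}
The map $p\mapsto\rho(p)=2^{1/p-1}$ is a homeomorphism from $[1,\infty]$ onto $[1/2,1]$. Apply Lemma~\ref{LEM_graph} to $\Sigma=\{1\}\times S_1$ and to compact sets whose union is $\{(\rho(p),x)\mid p>1,\ x\in S_p\}$. Let $a$ be the code of the resulting graph, and fix $T>0$.

Suppose that $\Lambda(a,x)\in\mathcal A^q_T(\psi_*)$, with control $u$. Proposition~\ref{PRO_sound} gives a chain issued from $\Xi(a,x)$. By Lemmas~\ref{LEM_machine} and~\ref{LEM_graph}, its rate is $\rho(p)$ for some $p$ such that $x\in S_p$. The inequality of Proposition~\ref{PRO_sound} yields
$$
2^{k(1/p-1/q)}\le2(k+1)^2\|u\|_{L^q}\quad\text{for every }k .
$$
Hence $q\le p$, and $x\in S_p\subset S_q$.

Conversely, let $x\in S_p$. The same lemmas give a chain of rate $\rho(p)$ issued from $\Xi(a,x)$. If $p=1$, Proposition~\ref{PRO_complete}, with any admissible sequence such that $4h_0\le T$, shows that $\Lambda(a,x)\in\mathcal A^1_T(\psi_*)$. If $p>1$, the chain can be chosen with polynomial growth. Then $h_k=\delta2^{-k}$ is admissible for small $\delta\in(0,T/4]$. By \eqref{EQ_u}, for $k\ge1$,
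$$
\|u\|_{L^p(t_{k+1},t_k)}\le C\sigma_kh_k^{1/p-1}=\frac{C\,\delta^{1/p-1}}{(k+1)^2}.
$$
These bounds are summable, and $u$ is bounded on $(t_1,T)$. So $u\in L^p(0,T)$ and $\Lambda(a,x)\in\mathcal A^p_T(\psi_*)$. \qed

\section{PROOF OF THEOREM \ref{THM_free}}\label{SEC_proof2}

The coefficient of $\e_0$ in $\psi(T)$ is $T$, so $\mathcal F^p_{N,T}$ is a hyperplane section of $\mathcal F^p_N$. It is also the image of $\mathcal F^p_{N,1}$ under the automorphism $\e_0\mapsto T\e_0$, $\e_1\mapsto\e_1$ of $\mathbb T_N$. It is thus enough to treat the sets $\mathcal F^p_{N,1}$.

Take $d=1$, and write $A_0=A_*$ and $A_1=B_*$. Any product of $N_1$ of these matrices vanishes. Hence the linear map
$$
\Pi:\mathbb T_N\to\R^{N_1},\qquad\Pi(\e_{i_1}\cdots\e_{i_j})=A_{i_j}\cdots A_{i_1}\psi_*,
$$
sends the solution of \eqref{EQ_free} to $\Upsilon^u_t\psi_*$, and $\Pi(\mathcal F^p_{N,1})=\mathcal A^p_1(\psi_*)$. Apply Theorem~\ref{THM_scale} to the family $S_p=[0,1/p]$. Then $\Lambda(a,1/p)$ has a preimage in $\mathcal F^p_{N,1}$, and has none in $\mathcal F^q_{N,1}$ if $q>p$. This proves $1)$.

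For $2)$, let $S\subset\R$ be a Suslin set which is not Borel. Let $a$ be the number constructed in Section~\ref{SEC_proof1} for the family $S_1=S$, $S_p=\emptyset$ for $p>1$. Fix a countable field $\mathbf F\subset\R$ which contains $a$ and has infinite transcendence degree. For $x\in\R$, let $\mathbf L_x$ be the real closure of $\mathbf F(x)$. The next lemma shows that the signature of a successful control can be found in a countable set which depends only on $x$, and not on the chain that is followed.

\begin{lemma}\label{LEM_generic}
For every $x\in S$, there is $\phi\in\mathcal F^1_{N,1}$, with coordinates in $\mathbf L_x$, such that $\Pi\phi=\Lambda(a,x)$.
\end{lemma}

\begin{proof}
Let $\mathbf K\subset\mathbf L_x$ be the real closure of $\Q(a,x)$. By Lemmas~\ref{LEM_graph} and~\ref{LEM_machine}, there is a chain $(\xi_k)$ of rate $1$, issued from $\Xi(a,x)$, with coordinates in $\mathbf K$. Fix rational numbers $h_0,h_1$ which begin an admissible sequence. Fix also a polynomial $P_0$ for the data \eqref{EQ_data}, with coefficients in $\mathbf K$. For each admissible continuation $\mathbf h=(h_2,h_3,\dots)$, the construction of Proposition~\ref{PRO_complete} with $T=1$ gives a control. Let $\Phi(\mathbf h)\in\mathcal F^1_{N,1}$ be the corresponding end-point of \eqref{EQ_free}. Then $\Pi\Phi(\mathbf h)=\Lambda(a,x)$, and we look for $\mathbf h$ such that $\Phi(\mathbf h)$ has coordinates in $\mathbf L_x$.

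\smallskip\noindent\emph{Step 1: truncation.}
Let $G_k$ be the signature of the arc $z\mapsto(z,(P_k^n)^{(n)}(z))$, $|z|\le h_k$. Its coordinates are polynomials over $\Q$ in $h_k$ and the coefficients of $P_k$. For $k\ge1$, the data \eqref{EQ_data} also make sense when $h_{k+1}=\varepsilon_{k+1}=0$. By Lemma~\ref{LEM_arc}, for $k\ge1$, $G_k$ is a continuous $\mathbf K$-semialgebraic function of $(h_k,h_{k+1})$, including at $h_{k+1}=0$, and the arc has length at most $C(2^{-k}+\sigma_k)$.

For $j\ge2$, let $\Omega_j$ be the bounded open set of those $(h_2,\dots,h_j)$ which satisfy $0<h_k<\min(h_{k-1}/2,\kappa/|\hat\xi_k|)$ for $2\le k\le j$. On $\Omega_j$, set $h_{j+1}=0$ and define the $\mathbf K$-semialgebraic map
$$
\Phi_j=\exp(t_{j+1}\e_0)\exp(\sigma_{j+1}\e_1)\,G_j\cdots G_1G_0 .
$$
It is the signature of a curve in which a vertical segment replaces all arcs of index greater than $j$. As $h_{j+1}$ tends to $0$, \eqref{EQ_vertical} shows that $G_{j+1}(h_{j+1},0)$ tends to $\exp((\sigma_{j+1}-\sigma_{j+2})\e_1)$. Therefore
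\begin{equation}\label{EQ_limit}
\lim_{h_{j+1}\to0^+}\Phi_{j+1}(h_2,\dots,h_j,h_{j+1})=\Phi_j(h_2,\dots,h_j).
\end{equation}

All our curves have uniformly bounded length. For $j\ge k\ge 2$, the arcs of index at least $k$ and the vertical segment have total length at most $C\sum_{i\ge k}(2^{-i}+\sigma_i)$. Hence $\Phi_j$ and $\Phi$ both differ from
$$
\exp(t_k\e_0)\,G_{k-1}\cdots G_0
$$
by an amount which tends to $0$ as $k\to\infty$, uniformly in $j\ge k$ and in their arguments. This product is a continuous function of $(h_2,\dots,h_k)$. It follows that
\begin{equation}\label{EQ_diag}
\Phi_j(\mathbf h^j)\to\Phi(\mathbf h)
\end{equation}
whenever points $\mathbf h^j\in\Omega_j$ converge coordinatewise, along a sequence of indices $j\to\infty$, to an admissible continuation $\mathbf h$.

\smallskip\noindent\emph{Step 2: choice of $\phi$.}
The dimensions of the sets $\Phi_j(\Omega_j)$ are bounded by $\dim\mathbb T_N$. Let $\mathfrak d$ be their maximum, attained at $j_0$. We use Proposition~\ref{PRO_semialg}. There is a coordinate projection $\mathrm{pr}:\mathbb T_N\to\R^{\mathfrak d}$ such that $\mathrm{pr}(\Phi_{j_0}(\Omega_{j_0}))$ has nonempty interior. The field $\mathbf L_x$ has infinite transcendence degree over $\mathbf K$. After a rational translation, we can thus find in this interior a point of $\mathbf L_x^{\mathfrak d}$ whose coordinates are algebraically independent over $\mathbf K$. Its fibre in $\Phi_{j_0}(\Omega_{j_0})$ is nonempty and $\mathbf L_x$-semialgebraic, so it contains a point $\phi$ with coordinates in $\mathbf L_x$.

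The point $\phi$ belongs to no $\mathbf K$-semialgebraic set of dimension less than $\mathfrak d$. This is clear if $\mathfrak d=0$. Otherwise, the image of such a set under $\mathrm{pr}$ has empty interior, so a nonzero polynomial over $\mathbf K$ vanishes on it.

\smallskip\noindent\emph{Step 3: adding arcs without moving the end-point.}
We construct, for $j\ge j_0$, open boxes $O_j$ with rational vertices such that
$$
\overline{O_j}\subset\Omega_j,\qquad O_{j+1}\subset O_j\times\R,\qquad\phi\in\Phi_j(O_j).
$$
For $O_{j_0}$, take a small box around a preimage of $\phi$. Given $O_j$, the set
$$
Y=\Phi_{j+1}\bigl(\Omega_{j+1}\cap(O_j\times\R)\bigr)
$$
is $\mathbf K$-semialgebraic, of dimension at most $\mathfrak d$. By \eqref{EQ_limit}, $\phi\in\overline Y$. Since $\dim(\overline Y\setminus Y)<\mathfrak d$, Step 2 shows that $\phi\in Y$. For $O_{j+1}$, take a small box around a preimage of $\phi$ in the open set $\Omega_{j+1}\cap(O_j\times\R)$.

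Choose $\mathbf h^j\in O_j$ with $\Phi_j(\mathbf h^j)=\phi$. By a diagonal extraction, a subsequence converges coordinatewise to some $\mathbf h$. For every $j\ge j_0$, we have $(h_2,\dots,h_j)\in\overline{O_j}\subset\Omega_j$. So all the $h_k$ are positive, and $\mathbf h$ is admissible. By \eqref{EQ_diag}, $\Phi(\mathbf h)=\phi$.
\end{proof}

Assume now that $\mathcal F^1_{N,1}$ is Borel, and consider
$$
\mathcal E=\{(x,\phi)\in\R\times\mathcal F^1_{N,1}\mid\Pi\phi=\Lambda(a,x),\ \phi\text{ has coordinates in }\mathbf L_x\}.
$$
A real number $z$ belongs to $\mathbf L_x$ if and only if $f(x,z)=0$ and $f(x,\cdot)\not\equiv0$ for one of the countably many polynomials $f$ in two variables over $\mathbf F$. So $\mathcal E$ is Borel, and its section over each $x$ is countable. By Proposition~\ref{PRO_suslin}, its projection on $\R$ is Borel. This projection is contained in $S$ by the choice of $a$, and it contains $S$ by Lemma~\ref{LEM_generic}. Since $S$ is not Borel, we have a contradiction, and Theorem~\ref{THM_free} is proved. \qed

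\end{document}
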